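# Non-Negativity Makes Sparse DAG Structure Learning Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract**—Finding the simplest directed acyclic graph (DAG) that represents a distribution is NP-hard, even with unlimited data and at most three parents per node. The usual remedies assume faithfulness or restrict the noise. We prove that a sign constraint is enough. For every fixed $q$, we give a polynomial-time algorithm that describes all linear structural equation models with a given covariance matrix, non-negative weights, and at most $q$ parents per node. It finds the sparsest such model and, more generally, the best one under any decomposable score. The noise variances are arbitrary and unknown, and no form of faithfulness is assumed. The theorem also holds for nonlinear and discrete networks with monotone mechanisms. The running time on $d$ nodes is $d^{O(q)}$, and the order of this exponent is optimal under the exponential time hypothesis. We also characterize the DAGs that non-negativity alone identifies, and we prove finite-sample guarantees for linear and binary networks.

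**Index Terms**—DAG learning, causal discovery, non-negative weights, faithfulness, computational complexity.

## I. Introduction

Directed acyclic graphs are a standard way to record which variables of a system drive which others. Learning one from observations is computationally hard. Chickering, Heckerman, and Meek [1] showed that finding the simplest DAG that represents a discrete distribution is NP-hard. This remains true with a conditional independence oracle and any fixed in-degree bound $q\ge3$.

In many systems, however, all influences are known to be excitatory. Rey, Navarro, Segarra, and Mateos [2] proposed to exploit this knowledge, noting that walks with non-negative weights cannot cancel. Their work raises a basic question: *does non-negativity, by itself, remove the computational barrier?*

**Related work and open issues.** For linear structural equation models (SEMs), [2] obtains a favorable population landscape and local convergence. That analysis needs noise variances that are equal, or known up to a common factor. In this setting, polynomial-time algorithms exist even for signed weights [3], [4], [5], so the guarantees do not isolate the role of the signs. They also depend on the units of measurement, a concern raised in [6]. An extension to unequal variances [7] leaves recovery guarantees open.

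Without restrictions on the noise, the classical assumption is faithfulness: every conditional independence must be implied by the graph. The PC algorithm then runs in polynomial time for bounded in-degree [8]. Its finite-sample analysis needs a quantitative form of faithfulness [9], which fails on large sets of parameters [10]. The sparsest permutation method [11] only needs the true DAG to be the sparsest representation, uniquely up to Markov equivalence, but it searches all $d!$ orderings. The method of [12] avoids faithfulness through conditions on the conditional entropies.

The closest work is by Lodhia, Hütter, Uhler, and Zwiernik [13]. For Gaussian data, they efficiently find *some* ordering with non-negative regression coefficients whenever one exists. They also observe that it need not be an ordering of the generating DAG. Indeed, the resulting graph can be complete when the true one is a star. To our knowledge, no polynomial-time method was known to find a sparse non-negative DAG whenever one exists.

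**Proposed approach and contributions.** Non-negativity does not imply faithfulness, but it does rule out cancellations after conditioning on an ancestral set. We use this to decompose the graph into nested *blocks*. Each block is determined by one node and its parents, so there are only polynomially many. Moreover, once the first node of a block is chosen, the distribution dictates how the rest splits into smaller blocks. This leads to the following results.

- A dynamic program describes all non-negative, or more generally monotone, representations of in-degree at most $q$ in time $d^{O(q)}$ (Theorem 1).
- All monotone representations share the same maximal blocks. This gives a graphical characterization of identifiability from signs alone (Theorem 2).
- The exponent cannot be reduced to $o(q)$ under the exponential time hypothesis (Theorem 3).
- When nonzero effects are bounded below, $O(\log d)$ samples suffice for linear SEMs of fixed in-degree (Theorem 4). A similar result holds for binary networks (Theorem 5).

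Several ingredients have precedents. The propagation of positive influences goes back to [14], [15]. Detecting sources through minimal dependence neighborhoods appears in [16], and ancestral sets are grown by independence tests in [17], both under faithfulness. Our recursion is modeled on the treewidth algorithm of [18] and resembles the rooted counting of Markov equivalence classes in [19]. The new step is the block decomposition, which needs neither faithfulness nor bounded treewidth.

## II. Fundamentals of Non-Negative DAG Models

### A. Monotone Representations and Problem Statement

Let $V=\{1,\dots,d\}$ with $d\ge2$, and let $q\ge1$. In a DAG $G$ on $V$, the parent set of $v$ is $P_v$. Each node counts as its own ancestor and descendant. A set is *ancestral* if it contains the parents of all its members.

Let $\mathbf x$ be a random vector with law $\mathbb P$, where $x_v$ takes values in a Borel set $\mathcal X_v\subseteq\mathbb R$. We write $u\perp J\mid P$ when $x_u$ and $\mathbf x_J$ are independent given $\mathbf x_P$. This always holds for $J=\emptyset$.

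**Assumption 1 (Full support).** The law $\mathbb P$ has a strictly positive density with respect to a product of $\sigma$-finite measures on the sets $\mathcal X_v$, and no $x_v$ is almost surely constant.

**Definition 1.** A *family* is a pair $(v,P)$ with $P\subseteq V\setminus\{v\}$. It is *monotone* if the conditional law of $x_v$ given $\mathbf x_P$ has a version under which $\mathbb E[\phi(x_v)\mid \mathbf x_P]$ is strictly increasing in each coordinate, for every bounded strictly increasing $\phi:\mathcal X_v\to\mathbb R$. A DAG is a *monotone representation* if $\mathbb P$ factorizes according to it and all its families $(v,P_v)$ are monotone. We denote by $\mathcal M_q$ the set of monotone representations of in-degree at most $q$.

The main example is the linear SEM

$$\mathbf x=\mathbf W^\top\mathbf x+\mathbf z,\qquad \mathbf W\ge\mathbf 0,\qquad \operatorname{Cov}(\mathbf z)=\operatorname{diag}(\omega_1,\dots,\omega_d)\succ0, \tag{1}$$

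with $\mathbf W$ acyclic. Given a covariance matrix $\boldsymbol\Sigma\succ0$, take $\mathbb P=\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, whatever the actual noise distribution. Independence then means vanishing partial correlations, and a family is monotone exactly when its regression coefficients are positive. Thus $\mathcal M_q$ consists of the graphs of all models (1) with covariance $\boldsymbol\Sigma$ and in-degree at most $q$. The weights follow from the graph by regression.

Definition 1 also covers logistic networks with positive weights. It covers the nonlinear models $x_v=f_v(\mathbf x_{P_v})+z_v$ as well, when $f_v$ is strictly increasing in each argument and the independent noises have positive densities.

Our problem is to decide whether $\mathcal M_q$ is empty and, if not, to solve

$$\min_{G\in\mathcal M_q}\ \sum_{v\in V}F(v,P_v) \tag{2}$$

for a given local score $F$. The choice $F(v,P)=|P|$ asks for the sparsest representation. Counting parameters gives the objective of [1].

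### B. Non-Negativity Does Not Imply Faithfulness

Let $\mathbf H$ be the adjacency matrix of an undirected graph, and let $\boldsymbol\Sigma^{-1}=d\mathbf I-\mathbf H$. Gaussian elimination on this matrix never creates a positive off-diagonal entry or cancels a negative one. Hence every ordering gives a non-negative DAG, and $\mathcal M_q\neq\emptyset$ exactly when the graph has treewidth at most $q$.

For the four-cycle, opposite nodes are independent given the other two. The PC algorithm therefore deletes both diagonals, although every DAG representation needs one of them. An algorithm for (2) must handle such examples, as well as DAGs of unbounded treewidth.

## III. Non-Negative DAG Learning by Block Decomposition

### A. Dependence Given an Ancestral Set

For an ancestral set $S$ and $u\notin S$, let $A_S(u)$ be the set of ancestors of $u$ outside $S$. Let $B_S(u)$ be the set of nodes of $S$ with a child in $A_S(u)$.

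**Proposition 1.** *Under Assumption 1, let $G$ be a monotone representation, $S$ an ancestral set, $u\notin S$, and $P\subseteq S$.*

*(i) $u\perp S\setminus P\mid P$ if and only if $B_S(u)\subseteq P$.*

*(ii) If $B_S(u)\subseteq P$ and $b\notin S\cup\{u\}$, then $u\perp b\mid P$ if and only if $A_S(u)\cap A_S(b)=\emptyset$.*

*Proof.* By the factorization, the law of $\mathbf x_{A_S(u)}$ given $\mathbf x_S$ depends only on $\mathbf x_{B_S(u)}$. It does not change if we also condition on $\mathbf x_{A_S(b)}$, provided that $A_S(b)$ is disjoint from $A_S(u)$. This proves both "if" statements.

For the converses, fix a bounded strictly increasing $\phi$. For ancestral $T$, let $g^u_T=\mathbb E[\phi(x_u)\mid\mathbf x_T]$, and set $B_T(u)=\{u\}$ if $u\in T$. We claim that $g_T^u$ has a version that depends only on the coordinates in $B_T(u)$ and is strictly increasing in each.

The claim is clear for $T=V$. Otherwise, choose $j\notin T$ with $P_j\subseteq T$, and assume the claim for $T'=T\cup\{j\}$. With $K_j$ the monotone conditional law of $x_j$,

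$$g_T^u(\mathbf x_T)=\int g_{T'}^u(\mathbf x_T,t)\,K_j(dt\mid\mathbf x_{P_j}).$$

If $j\notin B_{T'}(u)$, neither the function nor the set changes. If $j\in B_{T'}(u)$, then $B_T(u)=(B_{T'}(u)\setminus\{j\})\cup P_j$, and the integrand is strictly increasing in $t$. Raising a coordinate in $B_{T'}(u)\setminus\{j\}$ strictly raises the integrand. Raising a coordinate in $P_j$ strictly raises the integral through $K_j$. The claim follows by induction.

If $u\perp S\setminus P\mid P$, then $g_S^u$ is almost surely a function of $\mathbf x_P$. By Assumption 1 and Fubini's theorem, it cannot be strictly increasing in a coordinate outside $P$. This proves (i).

For (ii), take ancestral sets $S=T_0\subset\dots\subset T_m=V$ that grow by one node at a time. Since $g_S^u$ is a function of $\mathbf x_P$, orthogonality of martingale increments gives

$$\mathbb E\operatorname{Cov}\big(\phi(x_u),\phi(x_b)\mid\mathbf x_P\big)=\sum_{i=1}^m\mathbb E\operatorname{Cov}\big(g^u_{T_i},g^b_{T_i}\mid\mathbf x_{T_{i-1}}\big). \tag{3}$$

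Each covariance on the right is between two non-decreasing functions of one non-degenerate variable, so it is non-negative. At a step that adds a node of $A_S(u)\cap A_S(b)$, both functions are strictly increasing and the covariance is positive. Hence $u\not\perp b\mid P$. ∎

### B. Blocks

The next definition refers only to the distribution.

**Definition 2.** For a family $(v,P)$, let

$$D(v,P)=\{v\}\cup\{b\notin P\cup\{v\}:\ v\not\perp b\mid P\},$$

$$E(v,P)=\{u\in D(v,P):\ u\perp V\setminus(P\cup D(v,P))\mid P\}.$$

The family is *admissible* if $v\in E(v,P)$. Its *block* is the triple $(P,D(v,P),E(v,P))$.

Note that the first two entries of a block determine the third. For a node $v$ of a DAG, we write $(P_v,D_v,E_v)$ for the block of $(v,P_v)$.

**Lemma 1.** *Under Assumption 1, let $G$ be a monotone representation.*

*(a) Each family $(v,P_v)$ is admissible, and $D_v$ is the set of descendants of $v$. Moreover, $E_v$ is the largest set $C\subseteq D_v$ whose members have all their parents in $C\cup P_v$.*

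*(b) If $s\in E_v$, then $E_s\subseteq E_v$ and $P_s\subseteq P_v\cup E_v$.*

*(c) Let $S$ and $S\cup R$ be ancestral, with $S\cap R=\emptyset$. Suppose that $u\in R$, $Q\subseteq S$, and $u\perp S\setminus Q\mid Q$. Then some $s\in R$ satisfies $P_s\subseteq Q$ and $D_s\subseteq D(u,Q)$.*

For example, with edges $1\to2$, $2\to4$, $3\to4$, and $4\to5$, we have $E_1=\{1,2\}$, $E_3=\{3\}$, and $E_4=\{4,5\}$.

Part (c) drives the algorithm. A family that minimizes $|Q|+|D(u,Q)|$ may not belong to $G$, but its *block* must be a block of $G$. We can therefore commit to that block without knowing its internal structure.

### C. Algorithmic Implementation via Dynamic Programming

The subroutine below partitions a set $R$ into blocks. Here $S$ holds the nodes regarded as already placed, and $U$ holds the permitted parents.

**Split$(S,R,U)$.** Start with an empty list and repeat the following while $R\ne\emptyset$.

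1. Call an admissible family $(u,Q)$ a *candidate* if $|Q|\le q$, $u\in R$, $Q\subseteq S$, and $D(u,Q)\cap S=\emptyset$. Select a candidate that minimizes $|Q|+|D(u,Q)|$, breaking ties by a fixed rule. Let $(Q,D',E')$ be its block.
2. Fail if there is no candidate, if $E'\not\subseteq R$, or if $Q\not\subseteq U$.
3. Append the block to the list, and move $E'$ from $R$ to $S$.

The full algorithm has three steps.

**Step 1.** Compute the blocks of all admissible families with $|P|\le q$. Run Split$(\emptyset,V,V)$, and call the result the *root list*.

**Step 2.** For each of these families $(v,P)$ that is monotone, with block $\beta=(P,D,E)$, run

$$\text{Split}\big((V\setminus D)\cup\{v\},\ E\setminus\{v\},\ P\cup E\big).$$

If it returns $\beta_1,\dots,\beta_m$, possibly with $m=0$, record the *rule* $\beta\to(v,P);\beta_1,\dots,\beta_m$.

**Step 3.** In order of increasing $|E|$, compute

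$$\operatorname{val}(\beta)=\min_{\beta\to(v,P);\beta_1,\dots,\beta_m}\Big\{F(v,P)+\sum_{i=1}^m\operatorname{val}(\beta_i)\Big\}, \tag{4}$$

with $\min\emptyset=\infty$. Return the families obtained by following minimizing rules from the root list.

A *derivation* of a block consists of a rule for it and a derivation of each block on the right side of that rule. A *full derivation* consists of a derivation of each block in the root list, and it assigns one parent set to every node. If the root call fails, there are no full derivations.

## IV. Recovery and Complexity Analyses

We begin with the population regime and then turn to finite samples. The remaining proofs are in the appendices.

### A. Exact Solution in the Population Regime

**Theorem 1 (Polynomial-time recovery).** *Under Assumption 1, the full derivations are in bijection with $\mathcal M_q$. The rules are built with at most $2d^{q+2}$ independence queries, $d^{q+1}$ monotonicity queries, and $O(d^{2q+4})$ further operations. Consequently, $d^{O(q)}$ operations suffice to decide whether $\mathcal M_q$ is empty, to count its members, and to solve (2) exactly.*

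For linear SEMs, each query is answered by linear algebra on $\boldsymbol\Sigma$. The algorithm thus runs in polynomial time for rational inputs and fixed $q$. The rules do not depend on the units of the variables.

Suppose that the true DAG lies in $\mathcal M_q$ and is the sparsest representation, uniquely up to Markov equivalence. Then the score $F(v,P)=|P|$ recovers its equivalence class. This is the guarantee of [11], with the search over $d!$ orderings replaced by a polynomial computation.

The decomposition also shows what the signs identify without any sparsity. Call a block $(P_v,D_v,E_v)$ of a DAG *maximal* if $E_v$ is contained in no $E_s$ with $s\neq v$. Call an edge $u\to v$ *nested* if $P_v\subseteq P_u\cup\{u\}$.

**Theorem 2 (Identifiability from signs).** *Under Assumption 1, the following hold.*

*(i) All monotone representations, of any in-degree, have the same maximal blocks. If a representation exists, these blocks can be found with $O(d^3)$ independence queries.*

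*(ii) A monotone representation without nested edges is the only monotone representation.*

*Conversely, every DAG with a nested edge supports a Gaussian SEM with positive weights that has a second monotone representation.*

Thus a DAG is identified among the models (1), for all positive weights and variances, exactly when it has no nested edge. A class of hierarchical networks whose non-negative orderings are all topological was found earlier in [13].

Our next result shows that the exponent in Theorem 1 has the right order.

**Theorem 3 (Optimal exponent).** *Given a rational $\boldsymbol\Sigma\succ0$ and $q$, deciding whether $\mathcal M_q\ne\emptyset$ is NP-hard. Under the exponential time hypothesis [20], it cannot be done in time $f(q)N^{o(q)}$ for any function $f$, where $N$ is the input length.*

### B. Finite-Sample Guarantees

Suppose that we observe $n$ independent samples from a model with DAG $G_0$. We answer the queries by statistical tests, and let $\widehat{\mathcal M}$ be the set of graphs given by full derivations.

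**Assumption 2 (Linear SEM).** The data follow (1), with in-degree at most $q$. The variables $z_v/\sqrt{\omega_v}$ are independent and centered, with sub-Gaussian norm at most $K$. When every $x_v$ is scaled to unit variance, all $\omega_v\ge\omega$, and all nonzero entries of $\mathbf W$ and $(\mathbf I-\mathbf W)^{-1}$ are at least $\tau$.

The last condition bounds the nonzero direct and total effects. Let the *diameter* be the smallest $L\ge1$ such that every node reaches each of its descendants in at most $L$ steps. If the standardized edge weights are at least $w$, then non-negativity allows $\tau=w^L$.

Fix $\eta>0$. Declare $u\perp J\mid P$ when the sample partial correlations satisfy $|\hat\rho_{ub\mid P}|\le\eta/2$ for all $b\in J$. Declare a family monotone when its sample regression coefficients are positive. Call a DAG *$\eta$-Markov* if, in some topological order, $|\rho_{vb\mid P_v}|<\eta$ for every node $v$ and every predecessor $b\notin P_v$.

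**Theorem 4 (Linear SEMs).** *Under Assumption 2, let $0<\eta\le\omega\tau^2/(q+1)^2$ and*

$$n\ge C_K\,\eta^{-2}\big(q\log d+\log(1/\delta)\big),$$

*where $C_K$ depends only on $K$. With probability at least $1-\delta$:*

*(i) $G_0\in\widehat{\mathcal M}$, so for every local score the output of Step 3 scores at least as well as $G_0$;*

*(ii) every member of $\widehat{\mathcal M}$ is an $\eta$-Markov DAG of in-degree at most $q$;*

*(iii) if $G_0$ has no nested edge, then $\widehat{\mathcal M}=\{G_0\}$.*

In particular, the sparsest member of $\widehat{\mathcal M}$ is Markov equivalent to $G_0$, unless some inequivalent DAG with no more edges is $\eta$-Markov. The sample size involves no faithfulness margin, out-degree, or condition number.

**Assumption 3 (Binary network).** The variables take values in $\{0,1\}$, and their law factorizes according to a DAG $G_0$ of in-degree at most $q$ and diameter $L$. Each probability $\mathbb P(x_v=1\mid\mathbf x_{P_v})$ lies in $[\alpha,1-\alpha]$, with $\alpha>0$. It grows by at least $w>0$ when any one parent changes from $0$ to $1$.

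Here we declare $u\perp J\mid P$ when the empirical conditional mutual information satisfies $\hat I(u;J'\mid P)\le\eta/2$ for all $J'\subseteq J$ with $|J'|\le q^2+q+1$. We declare a family monotone when its empirical probability table is strictly increasing.

**Theorem 5 (Binary networks).** *Under Assumption 3, let $0<\eta\le\alpha^{2q+2}w^{4L}$ and $n\ge C_{q,\alpha}\,\eta^{-2}\log(d/\delta)$. The algorithm runs in time $n\,d^{O(q^2)}$. With probability at least $1-\delta$, conclusions (i) and (iii) of Theorem 4 hold, and the maximum likelihood network $\widehat{\mathbb P}$ with graph in $\widehat{\mathcal M}$ satisfies $\mathrm{KL}(\mathbb P\,\|\,\widehat{\mathbb P})\le d\eta$.*

Fix $q$, $\alpha$, and $w$, and let $L=O(\log d)$. Taking also $\eta\le\varepsilon/d$, we learn a monotone network of in-degree at most $q$ within divergence $\varepsilon$, in polynomial time. By comparison, the method of [21] for general networks needs bounded out-degree and returns a factor graph.

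## V. Conclusions, Limitations, and Future Work

For every fixed in-degree, non-negativity makes exact DAG learning a polynomial-time problem. No assumption on faithfulness or on the noise variances is needed, and the same holds for monotone nonlinear and discrete mechanisms.

The results have three main limitations. First, the algorithm is combinatorial and gives no convergence guarantee for the gradient method of [2]. Second, it optimizes over DAGs that represent the distribution, so it does not address the best approximation under misspecification. Third, the sample bounds depend on the weakest total effect, which can decay exponentially with the diameter. Whether a lower bound on the edge weights suffices for polynomial time and sample size at every diameter remains open.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* (a) Let $N$ be the set of non-descendants of $v$. It is ancestral, with $A_N(v)=\{v\}$ and $B_N(v)=P_v$. Proposition 1(i) gives $v\perp N\setminus P_v\mid P_v$. Proposition 1(ii) shows that every other descendant of $v$ depends on $v$ given $P_v$. Hence $D_v=V\setminus N$, and the family is admissible. By Proposition 1(i) again,

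$$E_v=\{u\in D_v:\ B_N(u)\subseteq P_v\}.$$

Let $p$ be a parent of some $u\in E_v$. If $p\in N$, then $p\in B_N(u)\subseteq P_v$. Otherwise $B_N(p)\subseteq B_N(u)$, so $p\in E_v$. Thus $E_v$ has the stated property. If $C\subseteq D_v$ also has it and $u\in C$, then $A_N(u)\subseteq C$ and $B_N(u)\subseteq P_v$. Hence $C\subseteq E_v$.

(b) Part (a) gives $P_s\subseteq P_v\cup E_v$. The set $E_v\cup E_s$ lies in $D_v$, and its members have all their parents in $E_v\cup E_s\cup P_v$. By maximality, $E_s\subseteq E_v$.

(c) Proposition 1(i) gives $B_S(u)\subseteq Q$. Let $s$ be the first node of $A_S(u)$ in a topological order. Then $P_s\subseteq B_S(u)\subseteq Q$, and $s\in R$ because $S\cup R$ is ancestral. Every descendant $b$ of $s$ lies outside $S$ and has $s\in A_S(b)$. Proposition 1(ii) therefore gives $b\in D(u,Q)$. ∎

*Proof of Theorem 1.* We show that every member of $\mathcal M_q$ is derived, that nothing else is, and that derivations are unique.

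**Every member is derived.** Fix $G\in\mathcal M_q$. Consider the root call of Split, or the call for a family $(v,P_v)$ of $G$. We claim that it succeeds and returns only blocks of $G$.

Initially $S$ and $S\cup R$ are ancestral in $G$, by Lemma 1(a). Suppose that this holds at the start of a round. Every $s\in R$ with $P_s\subseteq S$ gives a candidate $(s,P_s)$, and such an $s$ exists. Let $(u,Q)$ be the selected candidate. Admissibility and $D(u,Q)\cap S=\emptyset$ imply $u\perp S\setminus Q\mid Q$. Lemma 1(c) then provides a candidate $(s,P_s)$ with $P_s\subseteq Q$ and $D_s\subseteq D(u,Q)$. By minimality, both inclusions are equalities. The selected block is therefore $(P_s,D_s,E_s)$.

The set $E_s$ is disjoint from $S$. The conditions $E_s\subseteq R$ and $P_s\subseteq U$ are thus immediate in the root call, and they follow from Lemma 1(b) in the other calls. Finally, $S\cup E_s$ is ancestral by Lemma 1(a), while $S\cup R$ does not change. This proves the claim.

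Each family of $G$ therefore gives a rule whose right side consists of blocks of $G$ with smaller sets $E$. Following these rules from the root list derives $G$.

**Only members are derived.** Given a derivation of a block $(P,D,E)$, order $E$ recursively: first $v$, then the nodes of $\beta_1,\dots,\beta_m$ in turn. Let $Q_u$ be the parent set assigned to $u$, and let $Y_u$ be the set of nodes of $E$ before $u$. We claim that

$$Q_u\subseteq P\cup Y_u,\qquad D(u,Q_u)\subseteq D\setminus Y_u. \tag{5}$$

This is clear for $u=v$. When $\beta_i=(Q,D',E')$ was selected, the current set $S$ was $(V\setminus D)\cup Y$, where $Y$ consists of $v$ and the nodes of $\beta_1,\dots,\beta_{i-1}$. Hence

$$Q\subseteq S\cap(P\cup E)=P\cup Y,\qquad D'\subseteq V\setminus S=D\setminus Y.$$

Claim (5) follows by induction on $|E|$.

The same argument applies to the root list, with $(P,D,E)=(\emptyset,V,V)$ and no initial node. A full derivation thus orders $V$ so that parents precede children and no predecessor of $u$ lies in $D(u,Q_u)$. By admissibility, $u$ is independent of its other predecessors given $Q_u$. The chain rule shows that $\mathbb P$ factorizes according to the derived DAG. Its families are monotone and have at most $q$ parents, so it lies in $\mathcal M_q$.

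**Derivations are unique.** Suppose that two full derivations give the same DAG. At a block $(P,D,E)$ reached by both, let them use the families $(v,P)$ and $(v',P)$. By Lemma 1(a), $D$ is the descendant set of both $v$ and $v'$, so $v=v'$. A family determines its rule. The derivations therefore coincide, by induction from the root list.

**Complexity.** There are at most $d^{q+1}$ families with $|P|\le q$, and each block takes at most $2d$ queries. Each call of Split has at most $d$ rounds, and each round scans the families at cost $O(d)$ apiece. This gives the stated bounds. By the bijection, recursion (4) solves (2). Replacing minima by sums, sums by products, and $F$ by $1$ counts $\mathcal M_q$. ∎

**Remark 1.** Claim (5) holds however the queries are answered. For a DAG $G$ of in-degree at most $q$, the proof that $G$ is derived, including its use of Lemma 1, needs only three properties of the answers:

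- they satisfy the conclusions of Proposition 1 for $G$ whenever $|P|\le q$;
- accepting $u\perp J\mid P$ implies accepting it for all subsets of $J$;
- the families of $G$ are declared monotone.

Under these conditions, the root list also consists of blocks of $G$.

## Appendix B: Proof of Theorem 2

(i) Take $q=d-1$, and let $G$ be any monotone representation. By Appendix A, the root list consists of blocks of $G$ whose sets $E_s$ partition $V$. By Lemma 1(b), every $E_v$ lies in one of these sets. Distinct nodes have distinct sets $E_v$, by acyclicity. The root list is therefore exactly the list of maximal blocks of $G$, and it was defined without reference to $G$.

To compute these blocks quickly, note that Proposition 1(i) gives

$$B_S(u)=\{k\in S:\ u\not\perp k\mid S\setminus\{k\}\}.$$

In each round, minimize only over the families $(u,B_S(u))$ with $u\notin S$. These include $(s,P_s)$ whenever $P_s\subseteq S$. By Lemma 1(c), the minimizer again has the block of such a node $s$, and the preceding argument applies. There are at most $d$ rounds of $O(d^2)$ queries.

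(ii) If $E_u\ne\{u\}$, let $v$ be the first node of $E_u\setminus\{u\}$ in a topological order. Its parents lie in $P_u\cup\{u\}$. They include $u$, since $v$ descends from $u$. Thus $u\to v$ is nested.

Without nested edges, every $E_v$ is therefore a singleton and every block is maximal. By (i), any other monotone representation has the same blocks $(P_v,D_v,\{v\})$, and hence the same parent sets.

For the converse, let $u\to v$ be nested. Take unit noise variances, $W_{uv}=1/2$, and weight $1$ on all other edges. Some topological order lists the non-descendants of $u$, then $u$, then $v$. Exchange $u$ and $v$ in this order. The regression of $x_v$ on its new predecessors has coefficient $W_{kv}+1/2$ on each $k\in P_u$. The regression of $x_u$ has coefficient $2/5$ on $v$, and coefficient

$$1-\tfrac25\big(W_{kv}+\tfrac12\big)\ge\tfrac25$$

on each $k\in P_u$. Their other coefficients vanish, and all other regressions are unchanged. This is a monotone representation containing $v\to u$. ∎

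## Appendix C: Proof of Theorem 3

We are given $q\ge3$ lists of integers $0=f_j(0)<\dots<f_j(n_j)$, with $n_j\geq1$, and a target $t>0$. We construct $\boldsymbol\Sigma$ such that $\mathcal M_q\ne\emptyset$ if and only if

$$\sum_{j=1}^q f_j(i_j)=t\quad\text{for some }i_1,\dots,i_q. \tag{6}$$

Eliminating a node from a precision matrix $\boldsymbol\Theta$, by a Schur complement, gives the precision matrix of the remaining nodes. The regression coefficients of the eliminated node $v$ on those nodes are $-\Theta_{uv}/\Theta_{vv}$. Hence $\mathcal M_q\ne\emptyset$ exactly when there is a *valid* elimination order: one in which every pivot row has at most $q$ nonzero off-diagonal entries, all negative.

**Construction.** Take two nodes $a,b$ and, for each $j$, a path $u_{j,0},\dots,u_{j,n_j}$. Call $u_{j,n_j}$ its *end*. Put $c_{j,-1}=0$ and $c_{j,i}=1/(f_j(i+1)-f_j(i))$. The symmetric matrix $\boldsymbol\Theta$ has the following nonzero entries:

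- $t$ between $a$ and $b$;
- $-1$ between each $u_{j,0}$ and each of $a,b$, and between any two ends;
- $-c_{j,i}$ between $u_{j,i}$ and $u_{j,i+1}$;
- $c_{j,i-1}+c_{j,i}$ on the diagonal at $u_{j,i}$, for $i<n_j$;
- $2\sum_jf_j(n_j)+t+q+3$ on the diagonal at $a$, $b$, and the ends.

Eliminate the first $i\le n_j$ nodes of path $j$ in order. By induction, the pivots are $c_{j,0},\dots,c_{j,i-1}$, and afterwards $u_{j,i}$ has entry $-1$ with both $a$ and $b$. The entries $aa$, $ab$, and $bb$ each decrease by $\sum_{\ell<i}1/c_{j,\ell}=f_j(i)$.

Doing this with $i=n_j$ on every path leaves a strictly diagonally dominant matrix with positive diagonal. Thus $\boldsymbol\Theta\succ0$, and we set $\boldsymbol\Sigma=\boldsymbol\Theta^{-1}$.

**A solution gives a valid order.** Given (6), eliminate the first $i_j$ nodes of each path. Each has three neighbors when eliminated, and the entry $ab$ becomes zero. Next eliminate $a$ and then $b$, each with $q$ neighbors. Then repeatedly eliminate the first remaining node of a path that has at least two remaining nodes. Its neighbors are its successor and the first remaining nodes of the other $q-1$ paths. Finally, eliminate the ends. All nonzero off-diagonal entries in these pivot rows are negative.

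**A valid order gives a solution.** By symmetry, suppose that $a$ is eliminated before $b$. Until $a$ is eliminated, every off-diagonal entry other than $ab$ is non-positive. Such an entry is nonzero exactly when its two nodes are joined, in the graph of $\boldsymbol\Theta$, by a path whose inner nodes have all been eliminated.

None of the $q$ paths can be entirely eliminated before $a$. Otherwise, consider the first elimination that completes a path. That node is adjacent to $a$, to $b$, and to a remaining node of each other path. It has at least $q+1$ neighbors, which is not allowed.

When $a$ is eliminated, let $u_{j,i_j}$ be the first remaining node of path $j$. These $q$ nodes are neighbors of $a$, so the entry $ab$ must vanish. They also separate $a$, $b$, and the eliminated prefixes from all other eliminated nodes. The entry $ab$ therefore equals $t-\sum_jf_j(i_j)$, which proves (6).

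**Consequences.** We use the grouping argument familiar from [22]. Given a Subset Sum instance with $m$ positive integers, divide them into $q$ nearly equal groups and list the subset sums of each group. With $q=m$, this is a polynomial reduction and proves NP-hardness.

Under the exponential time hypothesis, there is a $c>0$ such that Subset Sum with $m$ integers of $O(m)$ bits has no $O(2^{cm})$ algorithm. This follows from the sparsification lemma [20] and the standard reduction from 3-SAT. For fixed $q$, our instance has length and construction time $(2^{m/q}m)^{O(1)}$, with an absolute exponent. An $f(q)N^{o(q)}$ algorithm would contradict the hypothesis once $q$ is a large enough constant. ∎

## Appendix D: Proof of Theorem 4

The tests are scale invariant, so assume that all variables have unit variance. Write $\mathbf T=(\mathbf I-\mathbf W)^{-1}$, so that $x_u=\sum_jT_{ju}z_j$. The variable $x_u-T_{ku}x_k$ is a non-negative combination of noises, and hence

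$$0\le W_{ku}\le T_{ku}\le\Sigma_{ku}\le1.$$

Let $\gamma=\omega\tau^2/(q+1)^2$. Partial variances are at most $1$, so $|\rho_{ub\mid P}|\ge|\Sigma_{ub\mid P}|$, where $\Sigma_{ub\mid P}$ is the partial covariance.

**Size of the dependencies.** Let $S,u,P$ be as in Proposition 1, with $|P|\le q$. Let $r$ be the residual of $x_u$ after regression on $\mathbf x_P$.

If $B_S(u)\subseteq P$, then $r=\sum_{j\in A_S(u)}T_{ju}z_j$. When $A_S(b)$ meets $A_S(u)$, it follows that

$$\Sigma_{ub\mid P}=\sum_{j\in A_S(u)}\omega_jT_{ju}T_{jb}\ge\omega\tau^2\ge\gamma. \tag{7}$$

Now suppose that $k\in B_S(u)\setminus P$. Let $\psi_i$ be the total weight of the directed paths from $k$ to $i$ that contain no node of $P$, so $\psi_k=1$ and $\boldsymbol\psi_P=\mathbf 0$. Some child $j$ of $k$ lies in $A_S(u)$, and all paths from $j$ avoid $S$. Hence $\psi_u\ge W_{kj}T_{ju}\ge\tau^2$.

The vector $\mathbf c=(\mathbf I-\mathbf W)^\top\boldsymbol\psi$ vanishes outside $P\cup\{k\}$. Moreover, $c_k=1$, and $|c_i|\le T_{ki}\le1$ for $i\in P$. Define

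$$y=\sum_{i\in P\cup\{k\}}c_iz_i/\omega_i.$$

Then $\operatorname{Cov}(\mathbf x,y)=\mathbf T^\top\mathbf c=\boldsymbol\psi$, and so $\operatorname{Cov}(r,y)=\psi_u\ge\tau^2$. Substituting $z_i=x_i-\sum_\ell W_{\ell i}x_\ell$ writes $y$ as a combination of the variables in $S$, with coefficients of $\ell_1$ norm at most $(q+1)^2/\omega$. Since $r$ is uncorrelated with $\mathbf x_P$, we obtain

$$\max_{b\in S\setminus P}|\Sigma_{ub\mid P}|\ge\gamma. \tag{8}$$

Finally, for an edge $k\to u$, apply (8) with $S$ the non-descendants of $u$ and $P=P_u\setminus\{k\}$. Here $r=W_{ku}\tilde x_k+z_u$, where $\tilde x_k$ is the residual of $x_k$ on $\mathbf x_P$. By the Cauchy–Schwarz inequality, $W_{ku}\operatorname{sd}(\tilde x_k)\ge\gamma$. Therefore

$$\rho_{uk\mid P_u\setminus\{k\}}=W_{ku}\operatorname{sd}(\tilde x_k)/\operatorname{sd}(r)\ge\gamma. \tag{9}$$

**Concentration.** For $|J|\le q+2$, the vector $\boldsymbol\Sigma_{JJ}^{-1/2}\mathbf x_J$ is isotropic with sub-Gaussian norm $O(K)$. By [23, Thm. 4.6.1], its sample second-moment matrix is within $\epsilon\le1$ of the identity in operator norm, with probability at least $1-2e^{-t}$, once $n\ge C_K'\epsilon^{-2}(|J|+t)$. Take $\epsilon=\eta/5$. By a union bound, with probability at least $1-\delta$,

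$$(1-\epsilon)\boldsymbol\Sigma_{JJ}\preceq\widehat{\boldsymbol\Sigma}_{JJ}\preceq(1+\epsilon)\boldsymbol\Sigma_{JJ}\qquad\text{for all }|J|\le q+2.$$

These inequalities pass to Schur complements. Scale a $2\times2$ partial covariance matrix to have unit diagonal and off-diagonal entry $\rho$. Let $\widehat{\mathbf C}$ be its estimate, scaled in the same way. The diagonal entries of $\widehat{\mathbf C}$ lie in $[1-\epsilon,1+\epsilon]$, so $|\hat\rho-\widehat C_{12}|\le\epsilon$. Evaluating the quadratic forms at $(1,\pm1)$ gives $|\widehat C_{12}-\rho|\le\epsilon$. Hence every partial correlation with $|P|\le q$ is estimated with error less than $\eta/2$.

**Conclusion.** On this event, the tests accept every independence in Proposition 1, applied to $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$. By (7) and (8), they detect every dependence there. By (9), all families of $G_0$ are declared monotone, since a regression coefficient has the sign of the corresponding partial correlation. Acceptance clearly passes to subsets, so Remark 1 gives (i).

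By (5), every derived graph is acyclic, and each node has sample partial correlation at most $\eta/2$ in absolute value with every non-parent predecessor. This gives (ii).

If $G_0$ has no nested edge, then the root list consists of its blocks $(P_v,D_v,\{v\})$, by Remark 1 and Appendix B. A rule for such a block can only use the family $(v,P_v)$. This gives (iii). ∎

## Appendix E: Proof of Theorem 5

Realize the network as $x_v=\mathbf 1\{\xi_v\le\mathbb P(x_v=1\mid\mathbf x_{P_v})\}$, with independent uniform variables $\xi_v$. Fix the values of some nodes by intervention, and switch one of them, $k$, from $0$ to $1$ while keeping $\boldsymbol\xi$ fixed. No variable decreases. Along a path from $k$ that avoids the other fixed nodes, each step transmits the change with conditional probability at least $w$. A path of length $\ell$ therefore raises the mean of its last node by at least $w^\ell$.

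**Size of the dependencies.** Let $S,u,P$ be as in Proposition 1, with $|P|\le q$, and put $r=x_u-\mathbb E[x_u\mid\mathbf x_P]$. If $y$ is a function of $\mathbf x_{P\cup J}$ with $|y|\le M$, then the inequalities of Pinsker and Jensen give

$$I(u;J\mid P)\ge2\big(\mathbb E\,|\mathbb E[r\mid\mathbf x_{P\cup J}]|\big)^2\ge2\big(\mathbb E[ry]/M\big)^2. \tag{10}$$

Suppose that $B_S(u)\subseteq P$ and that $A_S(b)$ meets $A_S(u)$. Apply (3) with $\phi$ the identity. The step that adds a common ancestor contributes at least $\alpha(1-\alpha)w^{2L}$. Hence $\mathbb E[rx_b]\ge\alpha^2w^{2L}$, and we use (10) with $J=\{b\}$ and $y=x_b$.

Suppose instead that $k\in B_S(u)\setminus P$. Let $J$ consist of $k$ and the parents of the nodes in $P\cup\{k\}$, with $P$ removed. Then $J\subseteq S\setminus P$ and $|J|\le q^2+q+1$. Define

$$y=\frac{(2x_k-1)\,\mathbf 1\{\mathbf x_P=\mathbf 0\}}{\prod_{j\in P\cup\{k\}}\mathbb P(x_j\mid\mathbf x_{P_j})},\qquad |y|\le\alpha^{-(q+1)}.$$

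By the factorization, $\mathbb E[ry]$ is the change in the mean of $r$ when $\mathbf x_P$ is held at $\mathbf 0$ and $x_k$ is switched from $0$ to $1$. The term $\mathbb E[x_u\mid\mathbf x_P]$ in $r$ is a fixed function of $\mathbf x_P$, so it does not change. Some path from $k$ to $u$ has length at most $L+1$ and leaves $S$ at its first step. Hence $\mathbb E[ry]\ge w^{L+1}\ge w^{2L}$.

In both cases, (10) gives $I(u;J\mid P)\ge\alpha^{2q+2}w^{4L}\ge\eta$.

**Concentration.** Let $m=q^2+2q+2$ and $\epsilon=\eta/(10(2m+1))$. Every configuration of at most $m$ variables has probability $p\ge\alpha^m$. By the Chernoff bound and a union bound, with probability at least $1-\delta$, all their empirical frequencies satisfy $|\log(\hat p/p)|\le\epsilon$. Each entropy $H$ of at most $m$ variables is then estimated with error at most $\epsilon+2\epsilon H\le\eta/10$.

Every tested mutual information thus has error less than $\eta/2$. Every entry of a probability table with at most $q$ parents has error at most $e^{2\epsilon}-1<w/2$. The conditions of Remark 1 hold, and conclusions (i) and (iii) follow as in Appendix D. All statistics involve at most $m$ variables, which gives the running time.

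**Divergence.** Maximum likelihood corresponds to the empirical conditional entropy score $F(v,P)=\hat H(v\mid P)$. Let $\hat P_v$ be the selected parent sets. Since $G_0\in\widehat{\mathcal M}$, their total score is at most that of $G_0$. Therefore

$$\mathrm{KL}(\mathbb P\,\|\,\widehat{\mathbb P})=\sum_v\big[H(v\mid\hat P_v)-H(v\mid P_v)\big]+\sum_v\mathbb E\log\frac{p(x_v\mid\mathbf x_{\hat P_v})}{\hat p(x_v\mid\mathbf x_{\hat P_v})}\le\frac{4d\eta}{10}+2d\epsilon\le d\eta.$$

This completes the proof. ∎
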